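# On the Choice of the Sample Size for the (1+1)-EA under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary algorithms often cope with noisy fitness values by sampling, i.e., by averaging $k$ independent evaluations. Examples show that the sample size $k$ can change the running time exponentially. They leave open which dependences on $k$ are possible, and how costly it is not to know a good $k$. We answer both questions for the (1+1)-EA with reevaluation under additive Gaussian noise.

Let $R(k)$ be the number of iterations needed with the best restart period. We prove that $R(k)^{-1/2}$ is Lipschitz in $\ln k$ on every problem, and that this is the only restriction. As long as $k$ and $R(k)$ are at most $2^{c\sqrt n}$ for a small constant $c$, every such curve is attained on a suitably constructed unimodal function of $n$ bits, up to a factor polylogarithmic in the largest $k$ and $R(k)$. For the expected number of iterations without restarts, even the Lipschitz restriction disappears. On quadratic functions, any nonempty set of sample sizes up to $n^{1/60}$ can be exactly the set of those that succeed in polynomial time with high probability.

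If some unknown $k$ succeeds within $T$ evaluations with probability $1/2$, we show that a parameter-free restart scheme needs $O(T^{4/3})$ expected evaluations. When $n$ is at least a constant multiple of $\log^2T$, every black-box algorithm needs $\Omega(T^{4/3}/\log^8T)$ evaluations in the worst case. Finally, we prove the conjecture of Qian et al. (2018a) that sampling is ineffective on the Trap problem.

## 1 Introduction

When the quality of a solution is obtained from a simulation or a physical measurement, an optimizer sees only a noisy version of it. Evolutionary algorithms (EAs) are frequently used in this situation, usually together with sampling, which replaces one evaluation by the average of $k$ independent ones. The user then has to choose $k$. The usual intuition is a simple trade-off: a larger $k$ makes each iteration more reliable and more expensive.

Running time analysis has examined this trade-off on individual problems. Droste (2004) and Gießen and Kötzing (2016) showed that the (1+1)-EA tolerates only little noise on OneMax and LeadingOnes. Akimoto et al. (2015) showed that, on integer-valued functions, a sufficiently large sample followed by rounding restores the noise-free behavior. Qian et al. (2018a) proved that sampling can reduce the running time from exponential to polynomial. On OneMax under one-bit noise with probability 1, they found that this reduction occurs between $k=2$ and $k=3$. Qian et al. (2018c) added that on LeadingOnes under the same noise, a very large $k$ makes the running time exponential again, because that noise is biased against the optimum.

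Noise can also be useful. Sudholt (2018) proved that prior noise helps local search on a rugged function. Qian et al. (2018b) proved that noise makes the Trap problem easier if it never causes the optimum to be rejected. They hypothesized that noise needs handling only on easy problems. In line with this, Qian et al. (2018a) conjectured that sampling always increases the running time on Trap under Gaussian noise.

These results do not say what a user can rely on for an unfamiliar problem. Do the good sample sizes form an interval? When can a change from $k$ to $k+1$ matter? Is it enough to try $k=1,2,4,\ldots$, in the spirit of the doubling scheme of Friedrich et al. (2015)?

In this paper, we answer these questions for the (1+1)-EA with reevaluation under additive Gaussian noise, over all pseudo-Boolean functions. Our main result characterizes the possible curves $k\mapsto R(k)$, where $R(k)$ is the number of iterations with the best restart period. Every problem satisfies

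$$|R(k)^{-1/2}-R(l)^{-1/2}|\le \tfrac12|\ln(k/l)|$$

(i.e., Theorem 1). Conversely, every curve on $\{1,\dots,K\}$ with values in $[1,G]$ that obeys this inequality occurs on a unimodal function of $O(\log^2(KG))$ or more bits, up to a factor $O(\log^6(KG))$ (i.e., Theorem 2). The noise-free running time can be prescribed independently, so it does not determine whether sampling helps. For expected iterations without restarts, every curve in this range occurs up to the same factor (i.e., Theorem 3). Arbitrary sets of efficient sample sizes up to $n^{1/60}$ occur even on quadratic functions (i.e., Theorem 4). All this happens although the noise favors no solution and a larger $k$ makes every comparison more accurate.

Next, we determine the price of not knowing $k$. If the best fixed sample size needs $T$ evaluations, then $O(T^{4/3})$ evaluations suffice without any knowledge of the problem or the noise level (i.e., Theorem 5). The exponent $4/3$ is optimal among all black-box algorithms, including those with adaptive sampling, populations or threshold selection (i.e., Theorem 6). Finally, we prove the Trap conjecture, and extend it to all deceptive functions of the number of 0-bits (i.e., Theorem 7).

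The main tool is a construction that makes the (1+1)-EA execute an arbitrary randomized branching program, with noisy comparisons as its coin flips. Such a program can measure the sample size and then act on the result. Paths without shortcuts go back to Horn et al. (1994) and Rudolph (1996). Functions designed to favor a particular mutation rate or population size were given by Jansen and Wegener (2000), Witt (2008) and Kelley (2026). Our construction builds on these ideas, but prescribes the whole dependence on the parameter.

Section 2 gives the preliminaries and Section 3 the construction. Section 4 characterizes the dependence on $k$, and Section 5 treats an unknown $k$. Section 6 proves the conjecture, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Noise and Sampling

**Definition 1 (Additive Gaussian Noise, Sampling).** An evaluation of $x$ returns $f(x)$ plus an independent draw from $\mathcal N(\theta,\sigma^2)$, where $\sigma>0$. An *estimate* $\hat f(x)$ with sample size $k$ is the average of $k$ evaluations.

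The mean $\theta$ does not affect comparisons, and $f$ can be rescaled. We therefore take $\theta=0$ and $\sigma^2=1/2$. All results hold for any given $\sigma$ after multiplying the constructed functions by $\sqrt2\sigma$. We write $\Phi$ for the standard normal distribution function.

### 2.2 Optimization Problems

We maximize functions $f:\{0,1\}^n\to\mathbb R$, and write $|x|_0$ and $|x|_1$ for the numbers of 0-bits and 1-bits. A function is *unimodal* if every non-optimal solution has a strictly better Hamming neighbor; the optimum need not be unique. It is *quadratic* if it is a polynomial of degree at most two.

**Definition 2 (Deceptive Function).** A function $f$ is deceptive if $f(x)=\psi(|x|_0)$, where $\psi(1)\le\dots\le\psi(n)<\psi(0)$.

The Trap problem is the case $\psi(i)=i-n$ for $i\ge1$ and $\psi(0)=C-n$, with $C>n$.

### 2.3 Evolutionary Algorithm

**Algorithm 1 ((1+1)-EA with sample size $k$).** Choose $x\in\{0,1\}^n$ uniformly at random, and repeat:

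1. Create $x'$ by flipping each bit of $x$ independently with probability $1/n$.
2. Compute fresh estimates $\hat f(x)$ and $\hat f(x')$.
3. If $\hat f(x')\ge\hat f(x)$, set $x:=x'$.

The offspring is thus accepted with probability $\Phi(\sqrt k\,(f(x')-f(x)))$. We let $k=\infty$ denote the noise-free algorithm.

Let $\tau_k$ be the number of iterations until $x$ is optimal. For finite $k$, the expected running time, counted in evaluations, is $\mathrm{ERT}(k)=k+2k\,\mathbb E[\tau_k]$. Since expectations can be dominated by rare runs, we also use the standard measure of cost under optimal restarts (Luby et al., 1993):

$$R(k)=\inf_{t\ge1}\frac{t}{P(\tau_k\le t)}.$$

By Markov's inequality, $1\le R(k)\le4\,\mathbb E[\tau_k]+2$.

### 2.4 Analysis Tools

**Lemma 1 (Additive Drift (He and Yao, 2001)).** Consider a finite Markov chain and a function $V\ge0$ that vanishes on the target states. Suppose that in every other state the expected one-step decrease of $V$ is at least (at most) $c>0$. Then the expected hitting time from $x$ is at most (at least) $V(x)/c$.

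We also use Chernoff–Hoeffding bounds, the chain rule for the Kullback–Leibler divergence, and Pinsker's inequality $|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2}$ (Tsybakov, 2009). Throughout, $L_0$ is a sufficiently large absolute constant.

## 3 Simulating Programs by the (1+1)-EA

### 3.1 The Simulation

**Definition 3 (Program).** A program is a directed acyclic graph with a root, from which all nodes are reachable, and a single sink. Every non-sink node $v$ has two successors $v^0,v^1$, possibly equal, and a *gap* $\delta_v\in[-1,1]$.

Given numbers $A$ and $B$, a run with sample size $k$ starts at the root. At $v$ it performs a *test*: it moves to $v^1$ with probability $A+B\,\Phi(\sqrt k\,\delta_v)$, and otherwise to $v^0$. Let $N$ be the number of tests before the sink is reached. We allow $k=\infty$ only if all gaps are positive, and then read $\Phi(\sqrt k\,\delta_v)$ as 1.

**Lemma 2.** For all integers $L\ge L_0$ and $n\ge50L^2$, there are $A\ge0$ and $B\ge1/4$ with $A+B\le1$ such that the following holds. For every program with at most $2^L$ nodes, there is a unimodal $f:\{0,1\}^n\to\mathbb R$ such that, for all $k$ and $t$,

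$$\mathbb E[\tau_k]=O\big(L^4(\mathbb E[N]+1)\big),\qquad P(\tau_k<t)\le P(N<t)+2^{-L}.$$

**Proof.** We embed the program in the hypercube, define the fitness, and then follow the EA.

*Step 1: routes.* Give the nodes distinct names in $\{0,1\}^L$, with the root named $0^L$. Consider strings made of three control bits and two $L$-bit registers. The *hub* of $v$ is $(000,v,0)$. Put $c_0=100$ and $c_1=010$. For $w=v^z$, connect the hubs of $v$ and $w$ by the route

$$\begin{aligned}(000,v,0)&\to(c_z,v,0)\leadsto(c_z,v,w)\to(110,v,w)\leadsto(110,0,w)\to(111,0,w)\\&\leadsto(111,w,w)\to(011,w,w)\leadsto(011,w,0)\to(001,w,0)\to(000,w,0).\end{aligned}$$

Here $\leadsto$ flips the differing bits one at a time, from left to right. A route has at most $4L+6$ edges. Every non-hub string on it determines $w$ and the rest of the route. Thus routes that meet outside hubs have the same target and stay together. Each hub has at most one incoming edge, and each hub except the sink's has two outgoing edges.

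*Step 2: stretching.* Repeat every bit $2L$ times, which gives $m_0=2L(2L+3)$ bits. Replace every edge by a path of $2L$ single-bit flips, called a *segment*. Prepend $9m_0$ 1-bits to all strings, and let $m=10m_0\le50L^2$. Add the *ramp* $1^j0^{m-j}$, $0\le j\le9m_0$, as the incoming segment of the root's hub. We call the resulting graph the *track*. It has the following property.

**(P)** Track points at Hamming distance less than $2L$ lie on one segment or on two segments with a common endpoint. On such segments, the Hamming distance equals the distance along them.

Indeed, two hypercube edges without a common endpoint are constant and different in some coordinate, which contributes $2L$ after stretching. Two edges with a common endpoint change different coordinates. The ramp changes only the prepended bits, so the same argument applies to it.

*Step 3: the fitness.* We write $v$ also for the stretched hub of $v$. The *fork* of $v$ consists of $v$ and the interior points of its outgoing segments, called branches 0 and 1. The *depth* of a fork point is its distance from $v$. Let $v'$ be the point of depth 1 on branch 1. Every track point outside the forks has a unique way forward, and it belongs to the *approach* of the first hub on that way.

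Assign consecutive ranks $0,1,2,\ldots$ by going through the nodes in topological order. For a node $v$, rank in turn:

1. its approach, by decreasing distance to $v$ along the track, with equal ranks for equal distances;
2. the points $v$ and $v'$, with the same rank;
3. branch 0, and then the rest of branch 1, each by increasing depth.

Each node uses $O(L^2)$ ranks. Give every $y\in\{0,1\}^m$ off the track the rank $-|y|_1$. Define $F(y)=L\cdot\mathrm{rank}(y)$, except that $\delta_v$ is added at $v'$. Every point other than the sink's hub has a neighbor of higher rank, so $F$ is unimodal.

Choose $m$ disjoint blocks of $\lfloor n/m\rfloor$ positions of $x$. Let $y(x)$ be the vector of their parities, and set $f(x)=F(y(x))$. Then $f$ is unimodal. The vector $y$ evolves as a (1+1)-EA on $F$, with a uniform start and a mutation probability $r\in[1/(6m),1/m]$. A given point at distance $d$ is proposed with probability $q\rho^d$, where

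$$q=(1-r)^m\ge1/4,\qquad \rho=r/(1-r)=\Theta(L^{-2}).$$

*Step 4: an ideal chain.* Call an iteration *bad* if it flips at least $L$ bits of $y$, or if the noise reverses a fitness difference of at least $L-2$. This has probability at most

$$1/L!+e^{-(L-2)^2/2}\le2^{-5L}.$$

The *ideal chain* differs from the real one in three ways.

- It always compares points of different ranks correctly.
- It discards offspring at distance at least $L$, with one exception. A jump from the incoming segment of a hub into its fork is allowed whenever both points are at distance less than $L$ from that hub.
- It replaces an initial point with more than $0.6m$ 1-bits by $0^m$. This happens with probability at most $e^{-0.02m}\le2^{-5L}$.

Unless the initial point is replaced, the two chains can be coupled to agree until the first bad iteration.

Off the track, the ideal chain never increases $|y|_1$. Its first track point therefore has fewer than $0.6m+L<0.9m$ 1-bits, and lies on the ramp. By (P) and the order of the ranks, it can leave the approach of $v$ only for the fork of $v$. Once it reaches depth at least $L$ on branch $z$, it must continue to the approach of $v^z$. It cannot leave the fork earlier. Hence it follows a path through the program.

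*Step 5: the law of a test.* A jump from the approach at distance $d<L$ from $v$ to a fork point of depth $d'<L$ has probability $q\rho^d\rho^{d'}$. No other jumps enter the fork. The entry point thus has a distribution proportional to $\rho^{d'}$, independently of $k$ and of the past. Let $p$ be the probability that it lies in the pair $\{v,v'\}$.

From either point of this pair, the probability of moving to a higher rank is

$$\eta=q\Big(\rho+2\sum_{d=2}^{L-1}\rho^d\Big).$$

With probability $q\rho$, the other point of the pair is proposed. After such a proposal, the chain is at $v'$ with probability $a=\Phi(\sqrt k\,\delta_v)$ and otherwise at $v$, whichever of the two was the parent.

All other comparisons in the fork are decided by ranks, whose order is the same in every fork. Let $b_0$ and $b_1$ be the probabilities of finally taking branch 1 when the pair is left from $v$ and from $v'$, respectively. They depend on neither $v$ nor $k$. Branch 1 is therefore taken with probability $A+Ba$, where $A$ depends only on $\rho$ and $L$, and

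$$B=p\cdot\frac{q\rho}{q\rho+\eta}\cdot(b_1-b_0).$$

The entry point is $v$ itself with probability $1-O(\rho)$. The middle factor is $1/2-O(\rho)$. When the pair is left from $v$ (from $v'$), the move goes to branch 0 (branch 1) with probability $1-O(\rho)$. Afterwards, a move from depth $d$ changes the branch with probability $O(\rho^d)$, and no point is visited twice. Thus $b_0=O(\rho)$ and $b_1=1-O(\rho)$, which gives $B\ge1/4$ for large $L$. Since $A+Ba$ is a probability for all $a\in[0,1]$, we have $A\ge0$ and $A+B\le1$. The ideal chain thus executes a run of the program.

*Step 6: the time.* Each iteration of the ideal chain increases the rank with probability at least $q\rho=\Omega(L^{-2})$. The initial descent and each visited node account for $O(L^2)$ ranks. So the hitting time of the ideal chain is at least $N$ and has expectation $O(L^4(\mathbb E[N]+1))$. As $N\le2^L$, the coupling fails with probability at most $2^{-3L}$. This proves the second claim.

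There are $O(L^22^L)$ ranks in total. From any non-optimal point, the rank of the real chain has drift at least

$$q\rho/2-O(L^22^L)\,e^{-(L-2)^2/2}=\Omega(L^{-2}).$$

By Lemma 1, the expected time remaining after a failure of the coupling is $O(L^42^L)$. Failures therefore add $O(1)$ to $\mathbb E[\tau_k]$, which proves the first claim. ∎

### 3.2 Measuring the Sample Size

We describe programs as procedures with counters. A node is a state of the counters, and any computation on them is built into the edges. A program can *idle* by a test with gap 1 and equal successors.

To *measure* $\Phi(\sqrt k\,\delta)$ to accuracy $\varepsilon$, perform $\lceil16L/\varepsilon^2\rceil$ tests with gap $\delta$. Return $(\hat p-A)/B$, where $\hat p$ is the frequency of outcome 1. By Hoeffding's inequality and $B\ge1/4$, the error exceeds $\varepsilon$ with probability at most $2e^{-2L}$.

In a program with at most $2^L$ nodes, all measurements of a run are therefore accurate with probability at least $1-2^{-L}$. The other runs contribute at most 1 to $\mathbb E[N]$.

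**Lemma 3.** Let $K\le2^L$ and $0<\varepsilon\le1$. There are procedures with positive gaps that behave as follows when their measurements are accurate.

1. Scale uses $O(L^2)$ tests. It succeeds if $k\le K$ and fails if $k=\infty$.
2. After a successful Scale, Refine$(\varepsilon)$ uses between $\varepsilon^{-2}$ and $O(L\varepsilon^{-2})$ tests. It returns an integer $\hat k$ with $|\ln(\hat k/k)|\le\varepsilon$.
3. Identify has $O(L^3K^4)$ nodes and uses $O(L^2+LK^2)$ tests. It returns $k$ if $k\le K$, and otherwise reports that $k>K$.

The bounds on the numbers of tests hold for all runs.

**Proof.** For $j=0,1,\dots,\lceil\log_4K\rceil$, Scale measures $\Phi(2^{-j}\sqrt k)$ to accuracy $0.03$. It succeeds at the first $j$ whose result is at most $0.9$. Since $\Phi(1)<0.87$, it stops at the latest when $2^{-j}\sqrt k\le1$. Since $\Phi(3/2)>0.93$, it does not stop while $2^{-j}\sqrt k>3/2$. This proves the first claim, and shows that $u=2^{-j}\sqrt k\in[1/2,3/2]$ upon success.

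Refine measures $\Phi(u)$ to accuracy $\varepsilon/25$. It returns an integer $\hat k$ with $2^{-j}\sqrt{\hat k}\in[1/2,3/2]$ for which $\Phi(2^{-j}\sqrt{\hat k})$ is closest to the result. On this interval, the derivative of $\Phi(u)$ with respect to $\ln k$ is $u\Phi'(u)/2\ge0.08$. Hence $|\ln(\hat k/k)|\le(2\varepsilon/25)/0.08=\varepsilon$.

Identify runs Scale and then Refine$(1/(3K))$. It reports $k>K$ if Scale fails or $\hat k>K$, and otherwise returns $\hat k$. As $1/(3K)<\ln(1+1/K)$, we have $\hat k=k$ whenever either is at most $K$. The procedure stores $j$ and two counters of size $O(LK^2)$. ∎

## 4 The Dependence on the Sample Size

We first derive a restriction that holds on all problems, and then show that there is no other.

### 4.1 Arbitrary Functions

The following lemma is a standard use of the Hellinger distance (see Tsybakov, 2009).

**Lemma 4.** Suppose that an algorithm accesses $f$ through at most $t$ estimates with sample size $k$, and does not otherwise depend on $k$. For every event $E$ determined by its run and all finite $k,l$,

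$$\big|\sqrt{P_k(E)}-\sqrt{P_l(E)}\big|\le\sqrt{t/8}\;|\ln(k/l)|.$$

**Proof.** The run is a function of the algorithm's own randomness and $t$ independent Gaussian estimation errors. Let $p_k$ and $p_l$ be the joint densities of these errors, and let $\Delta=\ln(k/l)$. Direct integration gives

$$\int\sqrt{p_kp_l}=\cosh(\Delta/2)^{-t/2}\ge e^{-t\Delta^2/16}\ge1-t\Delta^2/16.$$

Thus $\|\sqrt{p_k}-\sqrt{p_l}\|_2^2\le t\Delta^2/8$. Integrating also over the algorithm's randomness, we have $\sqrt{P_k(E)}=\|\mathbf 1_E\sqrt{p_k}\|_2$. The claim follows from the triangle inequality. ∎

**Theorem 1.** For the (1+1)-EA on any function under additive Gaussian noise, and all finite $k,l$,

$$|R(k)^{-1/2}-R(l)^{-1/2}|\le\tfrac12|\ln(k/l)|.$$

**Proof.** The first $t$ iterations use $2t$ estimates. By Lemma 4, $\sqrt{P(\tau_k\le t)/t}$ is $\frac12$-Lipschitz in $\ln k$. So is its supremum over $t$, which is $R(k)^{-1/2}$. ∎

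In particular, $R(k+1)$ and $R(k)$ are within a factor of 4 whenever $k\ge\sqrt{R(k)}$.

### 4.2 Unimodal Functions

We now prove the converse of Theorem 1. In Theorems 2 and 3, $K\ge1$ is an integer, $G\ge1$, and $L,n$ are integers with

$$L\ge\max\{L_0,\,8\log_2(KG)\},\qquad n\ge50L^2.$$

**Theorem 2.** Let $g:\{1,\dots,K\}\cup\{\infty\}\to[1,G]$ satisfy

$$|g(k)^{-1/2}-g(l)^{-1/2}|\le|\ln(k/l)|\quad\text{for all }k,l\le K.$$

There is a unimodal function on $\{0,1\}^n$ on which the (1+1)-EA under additive Gaussian noise satisfies, for every $k$ in the domain of $g$,

$$g(k)\le R(k)\le O(L^6)\,g(k),\qquad g(k)/2\le\mathbb E[\tau_k]\le O(L^6)\,g(k).$$

**Proof.** We apply Lemma 2 to a program that measures $k$ more and more precisely until it is time to stop. Let $h=g^{-1/2}$.

The program first runs Scale. If Scale fails, it idles for $\lceil g(\infty)\rceil$ tests and halts. Otherwise it runs Refine$(\varepsilon)$ for $\varepsilon=1/2,1/4,\ldots$, replacing each result $\hat k$ by $\min\{\hat k,K\}$. It halts as soon as $\varepsilon\le h(\hat k)/2$.

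Every round has $\varepsilon\ge G^{-1/2}/4$. Thus there are $O(L)$ scales, $O(L)$ rounds, and two counters of size $O(LG)$. The program has $O(L^4G^2)\le2^L$ nodes.

Let $k\le K$, and suppose that all measurements are accurate. The assumption on $g$ gives $|h(\hat k)-h(k)|\le\varepsilon$. So the program cannot halt while $\varepsilon>h(k)$, and must halt once $\varepsilon\le h(k)/3$. Its last round has $h(k)/6<\varepsilon\le h(k)$. By Lemma 3,

$$g(k)\le N\le O(L^2+Lg(k)).$$

These bounds also hold for $k=\infty$.

Lemma 2 now gives $\mathbb E[\tau_k]=O(L^6g(k))$, and hence both upper bounds. It also gives

$$P(\tau_k<g(k))\le2^{1-L}\le\min\{1/2,1/G\}.$$

Therefore $\mathbb E[\tau_k]\ge g(k)/2$. Finally, $t/P(\tau_k\le t)$ is at least $G$ for $t<g(k)$, and at least $g(k)$ for all other $t$. ∎

Without restarts, a precise measurement can be hidden in a rare event. This removes the Lipschitz condition.

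**Theorem 3.** For every $g:\{1,\dots,K\}\to[1,G]$, there is a unimodal function on $\{0,1\}^n$ on which the (1+1)-EA under additive Gaussian noise satisfies $g(k)/2\le\mathbb E[\tau_k]\le O(L^6)\,g(k)$ for all $k\le K$.

**Proof.** For every finite $k$, a test with gap 0 has outcome 1 with probability $A+B/2\in[1/8,7/8]$. Choose $s=O(L)$ such that $p=(A+B/2)^s\in[K^{-2}/8,K^{-2}]$.

The program performs $s$ such tests, and halts unless all have outcome 1. If they all do, it runs Identify, idles for $\lceil g(\hat k)/p\rceil$ tests if some $\hat k\le K$ is returned, and halts. It has $O(L^3K^4+K^2G)\le2^L$ nodes, and

$$\mathbb E[N]\le s+p\cdot O\big(L^2+LK^2+g(k)/p\big)+1=O(L^2g(k)).$$

Lemma 2 yields the upper bound. It also yields $P(\tau_k\ge g(k)/p)\ge p-2^{1-L}\ge p/2$, which gives the lower bound. ∎

**Corollary 1.** Let $K$ be polynomially bounded in $n$, let $n$ be large, and let $S\subseteq\{1,\dots,K\}\cup\{\infty\}$. There is a unimodal function on which the expected running time is polynomial for $k\in S$, while $\mathbb E[\tau_k]$ and $R(k)$ are $2^{\Omega(\sqrt n)}$ for the other $k$ in $\{1,\dots,K\}\cup\{\infty\}$.

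**Proof.** Apply Theorem 2 with $L=\lfloor\sqrt{n/50}\rfloor$ and $G=2^{\sqrt n/60}$. Set $g=K^2$ on $S$ and $g=G$ elsewhere. The Lipschitz condition holds because $|\ln(k/l)|\ge1/K$ for distinct $k,l\le K$. ∎

For $S=\{2\}$, the problem is exponentially hard without noise and with a single evaluation, but easy with two. Thus sampling can be indispensable on a hard problem. The hypothesis that noise needs handling only on easy problems does not hold in general.

### 4.3 Quadratic Functions

The irregular dependence on $k$ does not require high-order interactions between bits.

**Theorem 4.** Let $n$ be large and $L=\lfloor n^{1/60}\rfloor$. Let $S\subseteq\{1,2,\dots\}\cup\{\infty\}$ be nonempty, with $S$ or its complement contained in $\{1,\dots,L\}$. There is a quadratic function on $\{0,1\}^n$ on which, for every $k$, the (1+1)-EA under additive Gaussian noise satisfies with probability $1-O(2^{-L})$

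$$\tau_k\le n^3\ \text{ if }k\in S,\qquad \tau_k>2^L\ \text{ if }k\notin S.$$

**Proof.** We encode a path along the track, instead of a point on it.

Take $A$ and $B$ from Step 5 of Lemma 2, with $\rho=1/(n-1)$. The program runs Identify with $K=L$. It goes to the sink if the result indicates $k\in S$, and otherwise to a second terminal node, the *dead end*. Build the track and $F$ as before, with the sink ranked last. The program has $O(L^7)$ nodes, so the track has $O(L^9)$ single-flip arcs.

Introduce a variable $x_e$ for each arc $e=(y,y')$, with weight $w_e=F(y')-F(y)$. Define

$$D=\sum_y\Big(\mathbf 1_{\{y=0^m\}}+\sum_{e\text{ into }y}x_e-\sum_{e\text{ out of }y}x_e\Big)^2-1,$$

where $y$ ranges over the track. The expressions in parentheses are integers with sum 1, so $D\ge0$. Since the track is acyclic, $D=0$ exactly when the selected arcs form a path from $0^m$, possibly empty. The weight of such a path is the value of $F$ at its endpoint.

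To clear the random initial solution, add $8L^2$ pairs of variables $(\alpha_i,\beta_i)$. Put

$$X=\sum_ex_e,\qquad Z=\sum_i(1-\alpha_i),\qquad U=\sum_i(\alpha_i-\beta_i)^2,$$

$$f=\sum_ew_ex_e-LZ-\Lambda D-\Lambda^2ZX-\Lambda^3U.$$

Choose $\Lambda$ so large that a lexicographically smaller triple $(U,ZX,D)$ gives a fitness larger by at least $L$. The function is quadratic. It depends on $M=O(L^9)$ *relevant* bits, and $M^6\le n$. Its optima have $U=Z=D=0$ and a path ending at the sink.

Define bad iterations as in Step 4, counting flips of relevant bits. The first $2^L$ iterations contain none with probability at least $1-2^{-4L}$. We may therefore analyze the corresponding ideal chain.

*The initial phase.* With probability $1-e^{-\Omega(L^2)}$, at least $L^2$ pairs start as $00$. Changing such a pair by a single flip increases $U$ and is rejected. Hence $Z\ge1$ until at least $L$ iterations have flipped more than one relevant bit. Within $nM^4$ iterations, this happens with probability at most

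$$\binom{nM^4}{L}\Big(\frac{M^2}{n^2}\Big)^L\le\frac1{L!}.$$

Meanwhile, $(U,ZX)$ takes at most $M^3$ values and never increases lexicographically. Unless it is $(0,0)$, some single flip decreases it, and this flip has probability at least $1/(en)$. By a Chernoff bound, it reaches $(0,0)$ within $nM^4$ iterations with probability $1-e^{-\Omega(M^4)}$. At that time $Z\ge1$, so $X=D=0$.

From then on, $U$, $ZX$ and $D$ remain zero. The value $Z$ never increases, and while positive it decreases with probability at least $1/(en^2)$ per iteration. It reaches zero within $n^3/2$ iterations with probability $1-e^{-\Omega(n)}$. At that moment the path has fewer than $L$ arcs, so it ends on the ramp.

*The main phase.* Two paths that diverge at a hub cannot meet again within $2L$ arcs. So if two paths differ in fewer than $2L$ arcs, either one extends the other, or they end on the two branches of a fork and agree up to its hub. Their Hamming distance is then the distance between their endpoints along them.

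On each incoming segment of a hub and in each fork, the endpoint thus enters and branches exactly as in Step 5. In the approaches it moves only forward. It therefore executes the program. The rank increases with probability at least $1/(en)$ per iteration, so a terminal node is reached within $n^2$ iterations with probability $1-e^{-\Omega(n)}$.

With probability at least $1-2^{-L}$, this node is the sink exactly when $k\in S$. At the dead end, every better solution differs in at least $2L$ arcs, so the ideal chain stays there forever. Adding the failure probabilities proves the theorem. ∎

For $S=\{3\}$, a scheme that restarts the EA with sample sizes $1,2,4,\ldots$ needs exponential time, whereas $k=3$ succeeds in polynomial time.

## 5 The Cost of an Unknown Sample Size

We call a problem *$T$-solvable* if the (1+1)-EA with some finite sample size finds an optimum within $T$ evaluations with probability at least $1/2$. By Markov's inequality, every problem is $T$-solvable for $T=2\min_k\mathrm{ERT}(k)$. Trying every $k\le T$ costs $T^2$ evaluations, and we have just seen that trying powers of two can fail. We now find the right exponent.

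### 5.1 The Upper Bound

**Algorithm 2.** For $W=1,2,4,\ldots$, do the following.

1. Set $k_1=1$ and $k_{j+1}=k_j+1+\lfloor k_j^{3/2}/(2\sqrt W)\rfloor$.
2. For every $k_j\le W$, make four independent runs of Algorithm 1 with sample size $k_j$, each limited to $W$ evaluations.

**Theorem 5.** On every $T$-solvable problem under additive Gaussian noise, Algorithm 2 finds an optimum in $O(T^{4/3})$ expected evaluations.

**Proof.** An interval $[x,2x)$ contains at most $1+\min\{x,2\sqrt{W/x}\}$ of the values $k_j$. Summing over the powers of two $x\le W$ gives $O(W^{1/3})$ values. The round with budget $W$ thus costs $O(W^{4/3})$.

Let $k\le T$ witness that the problem is $T$-solvable, and let $W\ge T$. Choose $j$ with $k_j\le k<k_{j+1}$. Then

$$\ln(k/k_j)\le(k-k_j)/k_j\le\tfrac12\sqrt{k_j/W}.$$

With sample size $k$, success within $\lfloor T/k\rfloor\le W/k_j$ estimates has probability at least $1/2$. By Lemma 4, with sample size $k_j$ it has probability at least $(1/\sqrt2-1/(2\sqrt8))^2>1/4$.

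Each round with $W\ge T$ therefore fails with probability at most $(3/4)^4<1/3$. The expected cost is $O(T^{4/3})\sum_{i\ge0}(2^{4/3}/3)^i=O(T^{4/3})$. ∎

### 5.2 The Lower Bound

A black-box algorithm may choose each solution to evaluate from all earlier noisy values. It may also know the noise level and the family of problems. We combine Lemma 2 with a change-of-measure argument of the kind used for bandit problems (Auer et al., 2002).

**Theorem 6.** There are constants $c,C>0$ such that the following holds for all large $T$ and all $n\ge C\log^2T$. There is a family of $T$-solvable problems on $\{0,1\}^n$ under additive Gaussian noise such that every black-box algorithm with at most $cT^{4/3}/\log^8T$ evaluations, on some member, evaluates an optimum with probability at most $3/8$.

**Proof.** Let $K=\lfloor c'T^{1/3}/\log^2T\rfloor$ for a small constant $c'$. Put $L=\lceil8\log_2K\rceil$ and $s=\lceil4\log_2K\rceil$. For $K<j\le2K$ and $1\le i\le K^2$, let $\xi_{j,i}\in\{0,1\}^s$ be a secret string. Define $w_j=\bigoplus_i\xi_{j,i}$, where $\oplus$ is bitwise exclusive or.

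*The family.* The program runs Identify with bound $2K$, and halts unless the result is some $j\in(K,2K]$. It then reads the bits of $\xi_{j,1},\dots,\xi_{j,K^2}$ one at a time. The tests for a bit have gap $1/\sqrt K$ if the bit is 1, and $-1/\sqrt K$ otherwise. The program measures to accuracy $0.3$ and compares the result with $1/2$. For $k>K$, an accurate measurement gives the correct bit, since $\Phi(1)>0.8$.

The program keeps the exclusive or of the strings read in an $s$-bit register. It finishes at a node $(j,w)$, where $w$ is the content of the register, and then goes to the sink.

There are $O(L^3K^7)\le2^L$ nodes, and every run has $O(L^2K^2)$ tests. The graph does not depend on the secrets; only the gaps do. Fix the names and the topological order independently of $\xi$, and let $f_\xi$ be the function of Lemma 2. Obtain $f_{\xi,j}$ by raising the value at the hub of $(j,w_j)$ to $\max F+L$. The functions $f_{\xi,j}$ form the family.

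*Each member is $T$-solvable.* Take $k=j$. By Step 5, the ideal chain on $f_\xi$ visits the hub of $(j,w_j)$ with probability $1-o(1)$. By Step 6 and Markov's inequality, it does so within $O(L^6K^2)$ iterations with probability at least $3/4$.

Except with probability $o(1)$, the EA on $f_{\xi,j}$ agrees with this chain until that hub is proposed, and then accepts it. This takes $O(L^6K^3)\le T$ evaluations if $c'$ is small enough.

*No algorithm is fast on all members.* Consider an algorithm with $Q\le K^4/8$ evaluations. Draw all secrets independently and uniformly, and run the algorithm on $f_\xi$. Let $P$ be the joint law of the secrets and the run.

Let $E_j$ be the event that the algorithm evaluates some $x$ for which $y(x)$ is the hub of $(j,w_j)$. The functions $f_\xi$ and $f_{\xi,j}$ agree elsewhere. So $P(E_j)$ is the success probability on $f_{\xi,j}$, averaged over $\xi$.

The string $\xi_{j,i}$ affects $f_\xi$ only at the points $v'$ of the tests that read it. These $K^3$ sets of points are disjoint. For some $(j,i)$, the expected number of evaluations in the corresponding set is thus at most $Q/K^3$.

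Let $P'$ be the joint law when the gaps of these tests are replaced by 0. Each affected evaluation has variance $1/2$ and its mean moves by $1/\sqrt K$, so it contributes $1/K$ to the divergence. The chain rule gives

$$\mathrm{KL}(P\|P')\le Q/K^4\le1/8.$$

Under $P'$, the string $\xi_{j,i}$ is independent of the run and the other secrets. Hence $w_j$ is uniform and independent of the run, and $P'(E_j)\le Q/2^s\le1/8$. Pinsker's inequality yields $P(E_j)\le1/8+1/4=3/8$. Since $K^4=\Omega(T^{4/3}/\log^8T)$, the theorem follows. ∎

## 6 Ineffectiveness of Sampling on Deceptive Problems

Corollary 1 shows that hardness alone does not make sampling useless. Deceptiveness does. For Trap and $k=1$, the next theorem is Conjecture 1 of Qian et al. (2018a).

The difficulty is that sampling has two opposite effects. It strengthens the drift away from the optimum, but it also makes the optimum more likely to be accepted. We separate them by a hybrid chain.

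**Theorem 7.** For the (1+1)-EA on any deceptive function with $n\ge2$ under additive Gaussian noise, and all finite $k<l$,

$$\mathrm{ERT}(l)>\mathrm{ERT}(k)\qquad\text{and}\qquad \mathrm{ERT}(l)\ge\frac{l}{5k}\,\mathrm{ERT}(k).$$

**Proof.** Let the state be the number of 0-bits, with 0 absorbing. Let $\mu_{i,j}$ be the probability that mutation turns $i$ into $j$. We consider chains with transition probabilities $p_{i,j}=\mu_{i,j}a_{i,j}$ for $j\ne i$. For sample size $k$, the acceptance probabilities are $a^{(k)}_{i,j}=\Phi(\sqrt k(\psi(j)-\psi(i)))$. Let $h_k(i)$ be the expected hitting time of 0 from $i$.

*Step 1: monotonicity.* For $d\ge2$,

$$\mu_{i,i+d}=\Big(1-\frac1n\Big)^n\sum_{r\ge0}\binom ir\binom{n-i}{r+d}(n-1)^{-2r-d}.$$

Comparing this term by term with the analogous sum for $\mu_{i+1,i+d}$ gives

$$\mu_{i+1,i+d}\ge\frac{d(n-1)}{n-i}\,\mu_{i,i+d}.$$

The factor is at least 2 for $i\ge1$ and at least 1 for $i=0$. Exchanging 0-bits and 1-bits, we also get $\mu_{i,j}\ge\mu_{i+1,j}$ for $j<i<n$.

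Suppose that

$$a_{i,j}\ge\tfrac12\ \ (1\le i<j),\qquad a_{i,j}\ge a_{i+1,j}\ \ (0\le j<i<n).\tag{1}$$

Then, for $1\le i<n$, we have $p_{i,j}\le p_{i+1,j}$ if $j\ge i+2$, and $p_{i,j}\ge p_{i+1,j}$ if $j<i$.

Make the chain lazy by letting it hold with probability $1/2$. This doubles expected hitting times and preserves hitting probabilities. In the lazy chain, the probability that the next state is at least $j$ is no larger from $i$ than from $i+1$. For $j\ne i+1$ this follows from the inequalities above, and for $j=i+1$ from laziness.

The lazy chain is thus stochastically monotone, also if $n$ is made absorbing. Hence both the expected hitting time of 0 and the probability of reaching $n$ before 0 are nondecreasing in the starting state. The EA satisfies (1) for every sample size, so $h_k$ and $h_l$ are nondecreasing.

*Step 2: a uniform start is nearly the worst.* Consider the reference chain with $a_{i,0}=a_{i,n}=1$ and $a_{i,j}=1/2$ otherwise. It satisfies (1), so its probability $u(i)$ of reaching $n$ before 0 is nondecreasing. By symmetry, $u$ has mean $1/2$ for a uniformly random solution.

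Modify the EA so that proposals of 0 and $n$ are always accepted and end the run. Compared with the reference chain, it accepts the other upward moves at least as often and the other downward moves at most as often. So $u$ is a submartingale for it, and it ends at $n$ with probability at least $1/2$.

The unmodified EA accepts that proposal of $n$ with probability at least $1/2$. It therefore reaches $n$ before 0 with probability at least $1/4$. Writing $H=h_l(n)=\max_ih_l(i)$, we obtain

$$H\le4\,\mathbb E[\tau_l].\tag{2}$$

*Step 3: the hybrid chain.* Let the hybrid chain use $a^{(l)}_{i,j}$ for $j\ge1$ and $a^{(k)}_{i,0}$ for $j=0$. Denote its expected hitting times by $\tilde h$.

Following Qian et al. (2018b), we use the hitting time of one chain as the distance function for the other. Compared with sample size $k$, the hybrid chain makes each upward move at least as often and each downward move at most as often. Since $h_k$ is nondecreasing, its expected one-step decrease in the hybrid chain is at most 1. Lemma 1 gives $h_k\le\tilde h$.

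Let $\gamma=\max_{i\ge1}a^{(l)}_{i,0}/a^{(k)}_{i,0}\in[1,2]$. The hybrid chain is the chain with sample size $l$ in which each absorption is cancelled with probability at most $1-1/\gamma$. Hence

$$\tilde h(i)\le h_l(i)+(1-1/\gamma)\max_j\tilde h(j).$$

Maximizing over $i$ gives $\max_j\tilde h(j)\le\gamma H$, and so $\tilde h(i)\le h_l(i)+(\gamma-1)H$. Averaging over the initial solution and using (2), we get

$$\mathbb E[\tau_k]\le(4\gamma-3)\,\mathbb E[\tau_l].$$

Since $4\gamma-3\le5$, the second claim follows.

For $z>0$, we have $z\Phi'(z)/\Phi(z)\le2\Phi'(1)<1/2$. Integrating with respect to $\ln z$ gives $\Phi(z\sqrt{l/k})/\Phi(z)<(l/k)^{1/4}$. Therefore $4\gamma-3\le\gamma^4<l/k$, and $k\,\mathbb E[\tau_k]<l\,\mathbb E[\tau_l]$. This proves the first claim. ∎

## 7 Conclusion

We have determined how the running time of the (1+1)-EA under additive Gaussian noise can depend on the sample size. With restarts, the inverse square root of the number of iterations is Lipschitz in $\ln k$. Within the range of Theorem 2 and up to polylogarithmic factors, nothing more holds, even on unimodal functions. The same law leads to a restart scheme that needs $O(T^{4/3})$ evaluations whenever some fixed sample size needs $T$, and no black-box algorithm achieves a smaller exponent. On deceptive functions, including Trap, the best sample size is always 1.

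The functions in Theorems 2–4 and 6 are constructed for the purpose, and the results do not say how often such behavior occurs in applications. The corresponding characterization for prior noise, such as one-bit noise, remains open.

## References

Akimoto, Y., Astete-Morales, S., and Teytaud, O. (2015). Analysis of runtime of optimization algorithms for noisy functions over discrete codomains. *Theoretical Computer Science*, 605:42–50.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

Droste, S. (2004). Analysis of the (1+1) EA for a noisy OneMax. In *Proceedings of GECCO 2004*, pages 1088–1099.

Friedrich, T., Kötzing, T., Krejca, M., and Sutton, A. M. (2015). The benefit of sex in noisy evolutionary search. arXiv:1502.02793.

Gießen, C. and Kötzing, T. (2016). Robustness of populations in stochastic environments. *Algorithmica*, 75(3):462–489.

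He, J. and Yao, X. (2001). Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127(1):57–85.

Horn, J., Goldberg, D. E., and Deb, K. (1994). Long path problems. In *Proceedings of PPSN III*, pages 149–158.

Jansen, T. and Wegener, I. (2000). On the choice of the mutation probability for the (1+1) EA. In *Proceedings of PPSN VI*, pages 89–98.

Kelley, A. J. (2026). All mutation rates $c/n$ for the (1+1) evolutionary algorithm. arXiv:2602.23573.

Luby, M., Sinclair, A., and Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47(4):173–180.

Qian, C., Yu, Y., Tang, K., Jin, Y., Yao, X., and Zhou, Z.-H. (2018a). On the effectiveness of sampling for evolutionary optimization in noisy environments. *Evolutionary Computation*, 26(2):237–267.

Qian, C., Yu, Y., and Zhou, Z.-H. (2018b). Analyzing evolutionary optimization in noisy environments. *Evolutionary Computation*, 26(1):1–41.

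Qian, C., Bian, C., Yu, Y., Tang, K., and Yao, X. (2018c). Analysis of noisy evolutionary optimization when sampling fails. arXiv:1810.05045.

Rudolph, G. (1996). How mutation and selection solve long-path problems in polynomial expected time. *Evolutionary Computation*, 4(2):195–205.

Sudholt, D. (2018). Analysing the robustness of evolutionary algorithms to noise: Refined runtime bounds and an example where noise is beneficial. arXiv:1812.00966.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Witt, C. (2008). Population size versus runtime of a simple evolutionary algorithm. *Theoretical Computer Science*, 403(1):104–120.
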